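\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Small elements of the eigenvectors of certain symmetric banded matrices:
relative accuracy with five diagonals, and its failure with seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Osipov showed that the small leading coordinates of eigenvectors of tridiagonal
matrices with unit off-diagonal entries and diagonal entries $2+2(j/c)^a$ are
determined to high \emph{relative} accuracy. He stated without proof that this
result extends to banded matrices.

We show that the extension fails for seven diagonals, even with constant
off-diagonals, $a=1$, and a spectral gap of at least $1/c$. For every $\beta<1$ and
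all large $c$, we exhibit such a matrix with a unit eigenvector whose first
coordinate $X_1$ is exponentially small in $c$, and changes sign when six diagonal
entries are changed by at most $|X_1|^{\beta}$. The classical bound on the
\emph{absolute} error is therefore essentially the best possible in this class.

We also show that seven cannot be replaced by five. Consider five-diagonal
matrices of order $O(c)$ with constant off-diagonals and any $a\geq1$, and a simple
eigenvalue whose oscillatory region stays away from both ends of the matrix. Under
small five-diagonal perturbations, the error in each coordinate $X_j$ of the region of
growth, relative to $|X_j|+|X_{j+1}|$, is at most a power of $c$ times the size of
the perturbation divided by the gap.
\end{abstract}

\noindent
{\bf Math subject classification:} 65F15, 65F35, 65Q30

\tableofcontents

\section{Introduction}
\label{sec_intro}

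Suppose that $\lambda$ is a simple eigenvalue of a real symmetric matrix $A$, that
$X$ is a corresponding unit eigenvector, and that $\Delta$ is the distance from
$\lambda$ to the other eigenvalues. If $D$ is symmetric and $\|D\|\leq\Delta/4$, then
$A+D$ has exactly one eigenvalue $\tilde\lambda$ within $\Delta/2$ of $\lambda$.
Throughout the paper, $\tilde X$ denotes its unit eigenvector with
$\langle\tilde X,X\rangle>0$. Classical perturbation theory gives
\begin{align}
\|\tilde X-X\|\leq 3\|D\|/\Delta .
\label{eq_abs}
\end{align}
The resulting bound on the relative error of a coordinate $X_j$ contains the factor
$1/|X_j|$, and is of no use when $X_j$ is very small.

Osipov \cite{Osipov} removed this factor for tridiagonal matrices with unit
off-diagonal entries and the diagonal entries
\begin{align}
A_j=2+2\left(\frac jc\right)^a, \qquad j=1,\dots,n,
\label{eq_diag}
\end{align}
where $a\geq1$ and $c$ is large. According to Theorem~1 of \cite{Osipov}, relative
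errors $\varepsilon$ in the entries lead to relative errors
\begin{align}
\varepsilon\cdot O\left(\log(1/|X_1|)\right)\cdot O\bigl(c^{4a/(a+2)}\bigr)
\label{eq_osipov}
\end{align}
in the leading coordinates of $X$. Remark~2 of \cite{Osipov} announces that the
theorem, with its logarithmic dependence on $X_1$, carries over to banded matrices.
The question is of practical interest, since wider bands occur in the evaluation of
special functions. For example, Shen and Serkh \cite{ShenSerkh} compute the spectrum of
the Airy integral operator to relative precision from the eigenvectors of a
five-diagonal matrix.

In this paper, we find the bandwidth at which the extension breaks down. We keep the
diagonal \eqref{eq_diag} and the assumption that the off-diagonals are constant. Thus,
we fix real numbers $t_1,\dots,t_b$ with $t_b\neq0$, and define the symmetric $n$ by
$n$ matrix $A$ with $2b+1$ diagonals by
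\begin{align}
A_{jj}=A_j,\qquad A_{j,j+d}=A_{j+d,j}=t_d\quad(d=1,\dots,b).
\label{eq_matrix}
\end{align}
We denote by $f_-$ and $f_+$ the minimum and the maximum of
\begin{align}
f(\theta)=2\sum_{d=1}^b t_d\cos(d\theta)
\end{align}
on the real line; in \cite{Osipov}, $f_\pm=\pm2$. Given a constant $K>1$, we call an
eigenvalue $\lambda$ \emph{interior} if
\begin{align}
n\leq Kc,\qquad \lambda-A_1\geq f_++1/K,\qquad \lambda-A_n\leq f_--1/K .
\label{eq_interior}
\end{align}
As in \cite{Osipov}, the \emph{region of growth} consists of the indices
$1,\dots,k$, where
\begin{align}
f_++A_k<\lambda\leq f_++A_{k+1}.
\end{align}
Our principal result is the following example.

\begin{thm}
\label{thm_seven}
Suppose that $\sigma>0$ is sufficiently small, that $c$ is sufficiently large
depending on $\sigma$, and that $A$ is defined via \eqref{eq_diag},
\eqref{eq_matrix} with
\begin{align}
a=1,\quad n=\lceil 20c\rceil,\quad b=3,\quad
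(t_1,t_2,t_3)=(1+\sigma^8,\ 2+\sigma^4,\ -1).
\label{eq_example}
\end{align}
Suppose also that $\lambda$ is an eigenvalue of $A$ with
$f_++\sigma^{10}\leq\lambda-A_1\leq20$. Then, $\lambda$ is simple, $\Delta\geq1/c$,
and the following statements hold.

\smallskip\noindent
{\rm(a)} If $\lambda-A_1\leq f_++2\sigma^{10}$, then
$\exp(-\sigma^{13}c)\leq|X_1|\leq\exp(-\sigma^{13}c/8)$, and $X_2/X_1$, $X_3/X_1$ are
bounded independently of $c$. Moreover, there is a diagonal matrix $D$ with at most
six non-zero entries such that
\begin{align}
\|D\|\leq|X_1|^{1-2\sigma},\qquad \tilde X_1=-X_1\cdot(1+o(1)),\quad c\to\infty.
\label{eq_flip}
\end{align}
{\rm(b)} If $\lambda-A_1>f_++2\sigma^{10}$, then there is a diagonal matrix $D$ with
at most six non-zero entries such that
\begin{align}
\|D\|\leq\exp(-\sigma^{13}c/8),\qquad
\sum_{j=1}^3(\tilde X_j-X_j)^2\geq\sum_{j=1}^3X_j^2>0 .
\label{eq_deep}
\end{align}
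The number of eigenvalues covered by each of {\rm(a)}, {\rm(b)} is of order $c$.
\end{thm}

\begin{remark}
By \eqref{eq_flip}, there is no $\beta<1$ such that the factor $1/|X_1|$ implied by
\eqref{eq_abs} can be replaced by $1/|X_1|^{\beta}$ for all seven-diagonal matrices
\eqref{eq_matrix}. This remains so if one allows constants and powers of $c$ that
depend on $t_1,t_2,t_3$ and $K$. In particular, no bound like \eqref{eq_osipov} holds.
Part {\rm(b)} shows that diagonal dominance is no remedy: it includes eigenvalues for
which the leading rows of $A-\lambda I$ are strongly diagonally dominant.
\end{remark}

The second result shows that no such example has five diagonals. Since the
coordinates may now change sign in the region of growth, we measure the error against
two consecutive coordinates.

\begin{thm}
\label{thm_five}
Suppose that $b=2$, and that $a\geq1$, $K>1$, $t_1$ and $t_2\neq0$ are fixed. Then,
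there is a constant $C$ with the following property. If $c$ is sufficiently large,
$\lambda$ is a simple interior eigenvalue of $A$, and $D$ is a symmetric five-diagonal
matrix with $\|D\|\leq c^{-C}\Delta$, then
\begin{align}
|\tilde X_j-X_j|\leq c^{C}\cdot\frac{\|D\|}{\Delta}\cdot
\bigl(|X_j|+|X_{j+1}|\bigr),\qquad j=1,\dots,k.
\label{eq_five}
\end{align}
If $a=1$ and $c$ is sufficiently large, then every interior eigenvalue is simple and
has $\Delta\geq1/c$.
\end{thm}

\begin{remark}
Theorem~\ref{thm_seven} is proved for $a=1$ only, and we do not estimate the exponent
$C$ in Theorem~\ref{thm_five}. In both theorems, $X_1$ is exponentially small in $c$.
We do not treat the regime $\lambda-A_1\to f_+$, to which the explicit constants in
Theorem~19 of \cite{Osipov} refer.
\end{remark}

The two theorems have a common explanation. In the region of growth, the eigenvector
equation has $b$ independent solutions that decay towards the first index. With five
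diagonals, $X$ decays no faster than the slowest of them. In the example
\eqref{eq_example}, $f$ has a flat global maximum at $0$ and a slightly lower, sharp
local maximum at $\pi$. The eigenvector is governed by the former, and decays at a
rate of order $\sigma^3$ per index. The latter supplies a solution that decays at the
much smaller rate of about $\sigma^4/2$. This solution is practically absent from
$X$, but a perturbation near the index $k$ introduces it.

The role of the ordering of solutions by their rates of growth is classical in the
theory of recurrences (see \cite{Gautschi}, \cite{Olver64}, \cite{Wimp}). Apart from
\cite{Osipov}, the closest earlier work known to us is that of L\"otstedt and
Jentschura \cite{LJ} on the five-term recurrence for generalized Bessel functions,
which corresponds to $a=1$, $b=2$. They observe that these functions are governed by
the saddle point nearest to the real axis, and use asymptotic arguments to justify an
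algorithm of Miller's type. Upper bounds on the \emph{size} of the coordinates for
graded tridiagonal and banded matrices can be found in \cite{Nakatsukasa},
\cite{HNP}. We are not aware of an earlier counterexample to the banded extension of
\eqref{eq_osipov}, or of an earlier proof of \eqref{eq_five}.

Section~\ref{sec_prel} lists the known facts that we need. In
Section~\ref{sec_analytical}, we first treat an arbitrary bandwidth, and then prove
Theorems~\ref{thm_five} and \ref{thm_seven}, in this order.
Section~\ref{sec_applications} contains consequences for computation in finite
precision.

\section{Mathematical and Numerical Preliminaries}
\label{sec_prel}

The number $c$ is always assumed to be large, and $o(1)$ refers to $c\to\infty$. The
letter $C$ denotes positive constants that may depend on $a,t_1,\dots,t_b,K$, but not
on $c,n,\lambda$. We write $x\lesssim y$ if $x\leq c^Cy$. A quantity is
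\emph{exponentially small} if it is $O(e^{-c/C})$. The symbol $\|\cdot\|$ denotes the
Euclidean norm and the corresponding operator norm. We use Laplace's method and the
method of stationary phase in their standard forms (see \cite{Olver}).

\subsection{Approximate Eigenvectors}
\label{sec_residual}

The following facts can be found in \cite{Kato}, \cite{Parlett}. Suppose that $H$ is
self-adjoint with discrete spectrum, that $\|v\|=1$, and that
$\|(H-\mu I)v\|\leq\varepsilon$. Then, $H$ has an eigenvalue within $\varepsilon$ of
$\mu$. If this eigenvalue is simple and all the others are at distance at least $d$
from $\mu$, then $v$ is within $2\varepsilon/d$ of a corresponding unit eigenvector.
Also, in the notation of \eqref{eq_abs},
\begin{align}
\tilde X-X=(\lambda I-A)^{+}DX+O\left(\|D\|^2/\Delta^2\right),
\label{eq_second}
\end{align}
where the superscript $+$ denotes the pseudoinverse.

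\subsection{Inverses of Banded Matrices}

Suppose that $P$ is a symmetric matrix with $2b+1$ diagonals whose spectrum lies in
$[\alpha,\beta]$, where $\alpha>0$. By a theorem of Demko, Moss and Smith \cite{DMS},
\begin{align}
|(P^{-1})_{ij}|\leq C_0\,q^{|i-j|},
\label{eq_dms}
\end{align}
where $C_0$ and $q<1$ depend only on $b,\alpha,\beta$.

\subsection{Generalized Bessel Functions}
\label{sec_bessel}

We denote by $U$ the shift $(Ux)_j=x_{j+1}$ on $\ell^2(\mathbb Z)$, and set
$T=\sum_dt_d(U^d+U^{-d})$, so that $f_-I\leq T\leq f_+I$. For integers $m,j$, we define
\begin{align}
\mu_m=2+\frac{2m}c,\quad
\Phi_j(\theta)=(j-m)\theta+\frac c2\int_0^\theta f,\quad
u^{(m)}_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\Phi_j(\theta)}\,d\theta .
\label{eq_u}
\end{align}
The integrand is entire and $2\pi$-periodic, and $u_j^{(m)}$ is real. Also,
\begin{align}
\sum_{d=1}^bt_d\left(e^{i\Phi_{j+d}}+e^{i\Phi_{j-d}}\right)
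+\left(2+\frac{2j}c-\mu_m\right)e^{i\Phi_j}
=\frac2{ic}\,\frac{d}{d\theta}e^{i\Phi_j}.
\label{eq_exact}
\end{align}
Thus, $u^{(m)}$ is an eigenvector of $H=T+\diag(2+2j/c)$ with the eigenvalue $\mu_m$.
By Parseval's theorem, these vectors form an orthonormal basis of
$\ell^2(\mathbb Z)$. (See \cite{LJ} for the case $b=2$.)

\section{Analytical Apparatus}
\label{sec_analytical}

Throughout this section, $\lambda$ is an interior eigenvalue of $A$, and
$E_j=\lambda-A_j$. The numbers $E_j$ are bounded, and
$2c^{-a}\leq E_j-E_{j+1}\leq C/c$. We extend $X$ by zero to all integer indices. It
then satisfies, for $j=1,\dots,n$, the recurrence
\begin{align}
\sum_{d=1}^bt_d\,(x_{j-d}+x_{j+d})=E_j\,x_j .
\label{eq_rec}
\end{align}

\subsection{Local Properties of Eigenvectors of Certain Banded Matrices}
\label{sec_local}

The function $F(z)=\sum_dt_d(z^d+z^{-d})$ is a polynomial of degree $b$ in $z+1/z$.
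Hence the roots of $F(z)=E$ form $b$ pairs $z,1/z$. We denote the corresponding values
of $\bigl|\log|z|\bigr|$ by $\gamma_1(E)\leq\dots\leq\gamma_b(E)$. For real $E$, we have
$\gamma_1(E)=0$ if and only if $f_-\leq E\leq f_+$.

A \emph{left solution} is a sequence $x_j$, $j<k+b$, that vanishes for $j\leq0$ and
satisfies \eqref{eq_rec} for $1\leq j<k$. We write
$v_l(x)=(x_l,\dots,x_{l+b-1})^T$, and denote by $P_l$ the leading $l$ by $l$ block of
$\lambda I-A$.

\begin{thm}
\label{thm_left}
Suppose that $1\leq l<k$. Then,
\begin{align}
P_l\geq(E_l-f_+)I\geq c^{-a}I .
\label{eq_positive}
\end{align}
In particular, there is exactly one left solution with a prescribed $v_k(x)$. Also,
there is an invertible matrix $B_l$ such that $v_l(x)=B_lv_{l+1}(x)$ whenever $x$
vanishes for $j\leq0$ and satisfies \eqref{eq_rec} for $1\leq j\leq l$, and
\begin{align}
|\det B_l|\leq\exp\left(-\gamma_1(E_l)-\dots-\gamma_b(E_l)\right).
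\label{eq_det}
\end{align}
Finally, for each fixed $\delta>0$, the coordinates $X_j$ with
$E_j\notin(f_--\delta,f_++\delta)$ are exponentially small.
\end{thm}

\begin{proof}
For $w\in\mathbb R^l$, set $\hat w(\theta)=\sum_jw_je^{i(l-j)\theta}$. Since
$E_j\geq E_l$ for $j\leq l$,
\begin{align}
\langle P_lw,w\rangle\geq\frac1{2\pi}\int_{-\pi}^\pi(E_l-f)\,|\hat w|^2 .
\label{eq_form}
\end{align}
This gives \eqref{eq_positive}, because $E_l-f_+>E_{k-1}-E_k$.

We eliminate $x_1,\dots,x_{l-1}$ from the $l$th equation \eqref{eq_rec} by means of
the preceding ones, which do not contain $x_{l+b}$. The result expresses $p_lx_l$ as a
combination of $x_{l+1},\dots,x_{l+b}$ whose last coefficient is $t_b$. Here
$p_l=\min\{\langle P_lw,w\rangle:w_l=1\}$ is the $l$th pivot. This defines $B_l$, and
$|\det B_l|=|t_b|/p_l$. We now use Szeg\H o's classical argument. If $w_l=1$, then the
mean of $\log|\hat w|$ is non-negative. Hence \eqref{eq_form}, the inequality of
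arithmetic and geometric means, and Jensen's formula yield
\begin{align*}
p_l\geq\exp\left(\frac1{2\pi}\int_{-\pi}^\pi\log(E_l-f)\right)
=|t_b|\exp\left(\gamma_1(E_l)+\dots+\gamma_b(E_l)\right),
\end{align*}
which is \eqref{eq_det}.

Suppose that $E_j\geq f_++\delta$, and let $l$ be the last index with
$E_l\geq f_++\delta/2$. Then $l-j$ is at least a constant multiple of $c$. The vector
$P_l(X_1,\dots,X_l)^T$ is bounded and is supported on its last $b$ coordinates, so
$X_j$ is exponentially small by \eqref{eq_dms}. If $E_j\leq f_--\delta$, we use a
trailing block of $A-\lambda I$ in the same way.
\end{proof}

\begin{thm}
\label{thm_gap}
Suppose that $a=1$. Then, $\lambda-\mu_m$ is exponentially small for some integer
$m$, the eigenvalue $\lambda$ is simple, and $\Delta\geq1/c$.
\end{thm}

\begin{proof}
Any eigenvalue $\lambda'$ within $1/(2K)$ of $\lambda$ is interior with the constant
$2K$. By Theorem~\ref{thm_left}, a corresponding unit eigenvector $X'$ is
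exponentially small near both ends, so $(H-\lambda'I)X'$ is exponentially small. By
Sections~\ref{sec_residual} and \ref{sec_bessel}, the pair $(\lambda',X')$ is
exponentially close to $(\mu_{m'},\pm u^{(m')})$ for some $m'$. Orthogonal
eigenvectors must have different $m'$, and the numbers $\mu_{m'}$ are $2/c$ apart.
\end{proof}

The next theorem, proved by a virial identity, says that $X$ is not small just beyond
the region of growth.

\begin{thm}
\label{thm_mass}
Suppose that $0<\delta<f_+-f_-$ is fixed. Then, there is an index $p$ such that
$f_+-\delta<E_p<f_+$ and $|X_p|\geq1/c$.
\end{thm}

\begin{proof}
Set $w_j=(j/c)^{(a-1)/2}$ and $W_j=w_jX_j$. We extend $w_j$ and $E_j$ by their end
values outside $[1,n]$, and write $\mathcal E=\diag(E_j)$. By Theorem~\ref{thm_left},
$(T-\mathcal E)X$ is exponentially small, and $\|W\|\geq1/C$.

Fix $d\geq1$. The operator $U^d-U^{-d}$ is skew-symmetric and commutes with $T$.
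Therefore,
\begin{align*}
\sum_j(E_j-E_{j+d})X_jX_{j+d}=\langle(\mathcal E-T)X,(U^d-U^{-d})X\rangle ,
\end{align*}
which is exponentially small. Since $c(E_j-E_{j+d})=2ad\,w_jw_{j+d}+o(1)$ uniformly
for $1\leq j\leq n-d$, we get $\langle W,U^dW\rangle=o(1)$. Consequently, for every
polynomial $\psi$,
\begin{align}
\langle\psi(T)W,W\rangle=\frac{\|W\|^2}{2\pi}\int_{-\pi}^\pi\psi(f)+o(1).
\label{eq_equi}
\end{align}
The commutators of $T$ with $\diag(w_j)$ and with $\mathcal E$ have norm $o(1)$. Hence
$\|(T-\mathcal E)W\|=o(1)$, and $T$ may be replaced by $\mathcal E$ in
\eqref{eq_equi}. By the Weierstrass theorem, the resulting formula holds for every
continuous $\psi$. We choose a non-zero $\psi\geq0$ supported in $(f_+-\delta,f_+)$.
Then $\sum_j\psi(E_j)w_j^2X_j^2$ is bounded away from zero, and the sum has at most
$Kc$ terms.
\end{proof}

We conclude this subsection with a version of the standard invariant cone argument.
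For a vector $(\alpha,\beta)$, where $\alpha$ is the first coordinate and $\beta$
consists of the others, we set $|(\alpha,\beta)|_*=\max\{|\alpha|,\|\beta\|\}$. We use
the same symbol for the induced operator norm. The vector \emph{lies in the cone} if
$\|\beta\|\leq|\alpha|$.

\begin{thm}
\label{thm_cone}
Suppose that $M(E)$ is a smooth family of matrices on an interval, with a simple
eigenvalue $\zeta(E)$ that is larger in modulus than all the others. Then, there is a
smooth family of invertible matrices $V(E)$ such that
\begin{align}
V^{-1}MV=\Lambda=\diag(\zeta,N),\qquad \vartheta:=1-\|N\|/|\zeta|>0 .
\label{eq_frame}
\end{align}
If such a family is given near one end of the interval, it can be kept on a smaller
neighborhood of that end.

Suppose also that $|R|_*\leq\vartheta/2$. Then, $(I+R)\Lambda$ maps the cone into
itself. It multiplies the norm $|\cdot|_*$ of each vector in the cone by at least
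$|\zeta|(1-|R|_*)$, and that of an arbitrary vector by at most $|\zeta|(1+|R|_*)$.
\end{thm}

\begin{proof}
The eigenspace of $\zeta$ and the complementary invariant subspace depend smoothly on
$E$. On the latter, for each $E$, there is an inner product in which $M$ has norm less
than $|\zeta|$. This property persists for nearby $E$ and is preserved under convex
combinations of inner products. A partition of unity thus gives a smooth family of
such inner products, which may be prescribed near one end. The columns of $V$ are an
eigenvector of $\zeta$, followed by a smooth orthonormal basis of the complement.

If $v$ lies in the cone and $|v|_*=1$, then the first coordinate of $(I+R)\Lambda v$
has modulus at least $|\zeta|(1-|R|_*)$. The remaining part has norm at most
$|\zeta|(1-\vartheta+|R|_*)$, which is no larger. The last claim holds because
$|\Lambda|_*=|\zeta|$.
\end{proof}

\subsection{Error Analysis for Five Diagonals}
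\label{sec_five}

In this subsection, $b=2$. We write \eqref{eq_rec} as $Y_{j+1}(x)=M(E_j)Y_j(x)$, where
$Y_j(x)=(x_{j-2},x_{j-1},x_j,x_{j+1})^T$ and $M(E)$ is the companion matrix of the
polynomial $z^2(F(z)-E)$. By \eqref{eq_positive} with $l=j-1$, every left solution
satisfies
\begin{align}
\|Y_j(x)\|\lesssim\|v_j(x)\|,\qquad 1\leq j\leq k .
\label{eq_window}
\end{align}
For $1\leq j\leq l\leq n$ and $i=1,2$, we set
\begin{align*}
M_{l,j}=M(E_{l-1})\cdots M(E_j),\qquad
\Gamma_i(j,l)=\gamma_i(E_j)+\dots+\gamma_i(E_{l-1}).
\end{align*}

\begin{thm}
\label{thm_transfer}
Suppose that $1\leq j\leq l\leq n$. Then, $M_{l,j}$ and its exterior square satisfy
\begin{align}
\|M_{l,j}\|\lesssim e^{\Gamma_2(j,l)},\qquad
\|{\wedge^2}M_{l,j}\|\lesssim e^{\Gamma_1(j,l)+\Gamma_2(j,l)} .
\label{eq_transfer}
\end{align}
If, in addition, $l<k$, then
\begin{align}
|(P_{k-1}^{-1})_{jl}|\lesssim e^{-\Gamma_1(j,l)} .
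\label{eq_green}
\end{align}
\end{thm}

\begin{proof}
We denote by $d(E)$ the distance from $E$ to the finite set of critical values of $F$.
Where $d(E)>0$, the roots $z_1,\dots,z_4$ of $F(z)=E$ are distinct and smooth, and
their Vandermonde matrix $V_0(E)$ diagonalizes $M(E)$. The entry $(p,q)$ of
$V_0^{-1}V_0'$ is $L_p'(z_q)z_q'$, where the $L_p$ are the Lagrange polynomials of the
roots. Since $z_q'=1/F'(z_q)$, this entry equals
\begin{align*}
\frac{z_q^2}{z_p^2}\cdot\frac{z_p'}{z_q-z_p}\quad(p\neq q),\qquad
\sum_{r\neq p}\frac{z_p'}{z_p-z_r}\quad(p=q).
\end{align*}
Suppose that $E$ tends to a critical value, and that $z_p$ tends to a root of
multiplicity $r\geq1$. Then $|z_p'|\leq Cd^{1/r-1}$, and $z_p$ is at distance at least
$d^{1/r}/C$ from the other roots. Hence, for bounded $E$,
\begin{align}
\|V_0^{-1}V_0'\|\leq C/d(E),\qquad
\|V_0\|\leq C,\qquad \|V_0^{-1}\|\leq C\,d(E)^{-C}.
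\label{eq_vander}
\end{align}
Only boundedly many indices $i$ have $d(E_i)<c^{-a}$, and each contributes a bounded
factor to $M_{l,j}$. The other indices form boundedly many runs, in each of which
$E_i$ stays in an interval where $d\geq c^{-a}$. We diagonalize each factor of a run.
By Gronwall's inequality, the product of the norms $\|V_0(E_{i+1})^{-1}V_0(E_i)\|$
over the run is at most $\exp(C\int dE/d(E))\lesssim1$. The diagonal factors have norms
$e^{\gamma_2}$, and their exterior squares have norms $e^{\gamma_1+\gamma_2}$. This
proves \eqref{eq_transfer}.

Now set $B=B_j\cdots B_{l-1}$. Its inverse maps $v_j(x)$ to $v_l(x)$ for every left
solution $x$, so $\|B^{-1}\|\lesssim e^{\Gamma_2(j,l)}$ by \eqref{eq_window} and
\eqref{eq_transfer}. Since $B$ is a $2$ by $2$ matrix, \eqref{eq_det} gives
\begin{align*}
\|B\|=|\det B|\cdot\|B^{-1}\|\lesssim e^{-\Gamma_1(j,l)} .
\end{align*}
The $l$th column $x$ of $P_{k-1}^{-1}$, extended by zero, satisfies \eqref{eq_rec} at
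the indices $1,\dots,l-1$, and $\|x\|\leq c^a$. Thus $v_j(x)=Bv_l(x)$, and
\eqref{eq_green} follows.
\end{proof}

The following theorem states that $X$ decays no faster than the slowest solution. This
is the property that fails for seven diagonals.

\begin{thm}
\label{thm_slowest}
Suppose that $1\leq j\leq k$. Then,
\begin{align}
e^{-\Gamma_1(j,k)}\lesssim|X_j|+|X_{j+1}| .
\label{eq_slowest}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1: the roots.} Replacing $X_j$ by $(-1)^jX_j$ changes the sign of $t_1$, so
we may assume that $s=-t_1/(2t_2)\geq0$. The roots of $F(z)=E$ are given by
\begin{align*}
z+1/z=s\pm\sqrt{Q(E)},\qquad Q(E)=s^2+2+E/t_2 .
\end{align*}
We fix a small $\delta>0$ and consider $E\geq f_+-2\delta$. There are three cases.

(i) Either $s=0$, or $t_2<0$ and $s<2$. In the latter situation, $Q(f_+)=0$. The two
values of $z+1/z$ are opposite, or complex conjugate, or both in $[-2,2]$. Thus
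$\gamma_1=\gamma_2$.

(ii) $t_2>0$ and $s>0$. Then $Q(f_+)=(s+2)^2$, the function $Q$ increases, and
$\gamma_2>\gamma_1$.

(iii) $t_2<0$ and $s\geq2$. Then $Q(f_+)=(s-2)^2$, and $Q$ decreases and vanishes at
some $E_*\geq f_+$. For $E\geq E_*$, we have $\gamma_1=\gamma_2$. For $E<E_*$, the
difference $\gamma_2-\gamma_1$ lies between two positive multiples of $(E_*-E)^\nu$,
where $\nu=1/2$ if $s>2$, and $\nu=1/4$ if $s=2$.

We write $Y_j=Y_j(X)$. Let $p>k$ be the index from Theorem~\ref{thm_mass}, so that
$1\lesssim\|Y_p\|$. Since $\gamma_1(E_l)=0$ for $k<l\leq p$, it suffices by
\eqref{eq_window} to prove that
\begin{align}
e^{-\Gamma_1(j,p)}\lesssim\|Y_j\|,\qquad 1\leq j\leq p.
\label{eq_goal}
\end{align}
In case (i), this follows at once from \eqref{eq_transfer}. In the other two cases, let
$m$ be the last index with $E_m\geq f_+-2\delta$. Then $\Gamma_2(p,m)\geq c/C$.

\emph{Step 2: a solution of maximal growth.} We claim that there are an index
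$j_0\leq m$ and non-zero vectors $Z_l=M_{l,j_0}Z_{j_0}$ such that
\begin{gather}
e^{\Gamma_2(j,l)}\|Z_j\|\lesssim\|Z_l\|,\qquad j_0\leq j\leq l\leq m,
\label{eq_z}\\
\Gamma_2(1,j_0)-\Gamma_1(1,j_0)\leq C .
\label{eq_j0}
\end{gather}
We apply Theorem~\ref{thm_cone} to $M(E)$, with $I+R_l=V(E_{l+1})^{-1}V(E_l)$, and take
for $Z_{j_0}$ the first column of $V(E_{j_0})$. In case (ii), $\vartheta\geq1/C$ and
$|R_l|_*\leq C/c$, so the claim holds with $j_0=1$.

In case (iii), we take $V=V_0$ near $E_*$. Set $d_l=E_*-E_l$ and
$\delta_l=d_{l+1}-d_l$. We call $l$ \emph{regular} if $d_l>0$ and
$\delta_l\leq\varepsilon_0d_l^{1+\nu}$, where $\varepsilon_0$ is a small constant. For
regular $l$, \eqref{eq_vander} gives $\|V(E_l)^{\pm1}\|\lesssim1$ and
\begin{align*}
|R_l|_*\leq C\delta_l/d_l\leq C\varepsilon_0d_l^{\nu}\leq\vartheta(E_l)/2 .
\end{align*}
Let $j_0\geq1$ be the least index such that all $l$ with $j_0\leq l<m$ are regular. The
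sum of $|R_l|_*$ over these $l$ is at most $C\sum\log(d_{l+1}/d_l)\leq C\log c$. Thus
Theorem~\ref{thm_cone} gives \eqref{eq_z}.

If $j_0=1$, then \eqref{eq_j0} is trivial. Otherwise, $l=j_0-1$ is not regular. If
$d_l\leq0$, the left side of \eqref{eq_j0} vanishes. If $d_l>0$, then
$d_l^{1+\nu}<\delta_l/\varepsilon_0$. For $i\leq l$, the inequality
$l^a-i^a\geq(l-i)l^{a-1}$ gives $d_l-d_i\geq(l-i)\delta_l/C$. Hence at most
$1+Cd_l/\delta_l$ indices $i\leq l$ have $d_i>0$. Each contributes at most $Cd_l^\nu$
to \eqref{eq_j0}, and the claim follows.

\emph{Step 3: comparison with $X$.} Suppose that $j_0<p$, and write
$Y_p=\alpha Z_p+W$ with $W\perp Z_p$. We apply $M_{m,p}$, and use $\|Y_m\|\leq1$,
\eqref{eq_transfer} and \eqref{eq_z}, to obtain
\begin{align*}
|\alpha|\cdot\|Z_p\|\lesssim e^{-\Gamma_2(p,m)}+\|W\| .
\end{align*}
The first term on the right is exponentially small, whereas $1\lesssim\|Y_p\|$.
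Therefore, $1\lesssim\|W\|$. For $j_0\leq j\leq p$, the same two estimates give
\begin{align*}
\|W\|\,\|Z_p\|=\|Y_p\wedge Z_p\|
\lesssim e^{\Gamma_1(j,p)+\Gamma_2(j,p)}\|Y_j\|\,\|Z_j\|
\lesssim e^{\Gamma_1(j,p)}\|Y_j\|\,\|Z_p\| .
\end{align*}
Whether or not $j_0<p$, we now have \eqref{eq_goal} for $j\geq j_1=\min\{j_0,p\}$. For
$j<j_1$, it follows from $\|Y_{j_1}\|\lesssim e^{\Gamma_2(j,j_1)}\|Y_j\|$ and
\eqref{eq_j0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_five}]
Set $\omega_j=e^{-\Gamma_1(j,k)}$ and $\|x\|_\omega=\max_{1\leq j<k}|x_j|/\omega_j$. The
ratios $\omega_{j+1}/\omega_j$ lie between $1$ and $C$, and $\omega_k=1$. We have
$|(P_{k-1}^{-1})_{jl}|\lesssim\omega_j/\omega_l$, by \eqref{eq_green} if $j\leq l$ and
by \eqref{eq_positive} if $j>l$. Thus $\|P_{k-1}^{-1}x\|_\omega\lesssim\|x\|_\omega$.
Since $P_{k-1}(X_1,\dots,X_{k-1})^T$ is bounded and is supported on its last two
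coordinates, $\|X\|_\omega\lesssim1$.

The difference $w=\tilde X-X$ satisfies
\begin{align*}
(\lambda I-A)w=\bigl(D+(\lambda-\tilde\lambda)I\bigr)(X+w).
\end{align*}
The matrix on the right is five-diagonal, and its norm is at most $2\|D\|$. We
restrict this equation to the first $k-1$ rows. Coordinates with indices $j\geq k$
enter only the last two of these rows, and by \eqref{eq_abs} their contribution is at
most $C\|D\|/\Delta$ (note that $\Delta\leq C$). Hence
\begin{align*}
\|w\|_\omega\lesssim\|D\|\,(1+\|w\|_\omega)+\|D\|/\Delta .
\end{align*}
If $\|D\|\leq c^{-C}\Delta$ with a large enough $C$, this implies
$|w_j|\lesssim\omega_j\|D\|/\Delta$ for $j<k$. For $j=k$, the same bound follows from
\eqref{eq_abs}. Now \eqref{eq_slowest} gives \eqref{eq_five}. The statement about $a=1$
is Theorem~\ref{thm_gap}.
\end{proof}

\subsection{Asymptotic Analysis of the Seven-Diagonal Example}
\label{sec_seven}

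In this subsection, $A$ is defined via \eqref{eq_example}. The number $\sigma$ is small
and fixed. The constants $C$ may depend on it, but those in $O(\sigma^2)$ are absolute.
With $\xi=\sin^2(\theta/2)$, a direct computation gives
\begin{align}
g(\theta):=f(0)-f(\theta)=64\,\xi^2(1-\xi)+16\sigma^4\xi(1-\xi)+4\sigma^8\xi .
\label{eq_g}
\end{align}
Thus $f_+=f(0)$, the only zero of $g$ in $[-\pi,\pi]$ is $0$, and $g(\pi)=4\sigma^8$.
For complex $\theta$,
\begin{align}
\begin{aligned}
g''(\theta)&=8\sigma^4(1+O(\sigma^2)), && |\theta|\leq10\sigma^3,\\
g''(\theta)&=32\,(1+O(\sigma^2)), && |\theta-\pi|\leq2\sigma .
\end{aligned}
\label{eq_g2}
\end{align}

Given an integer $m$, we write $u=u^{(m)}$ and $\eta_j=2(m-j)/c-f_+$. We assume from
now on that $m$ and the index $p\geq1$ satisfy
\begin{align}
m\leq10c+2,\qquad 0.9\,\sigma^{10}\leq\eta\leq2.1\,\sigma^{10},
\quad\text{where }\eta=\eta_p .
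\label{eq_mp}
\end{align}
By \eqref{eq_u}, $\Phi_j'=-(c/2)(\eta_j+g)$. Hence, for real $\varphi$ and $r$,
\begin{align}
\bigl|e^{i\Phi_j(\varphi-ir)}\bigr|=e^{(j-p)r-c\,h(\varphi,r)},\qquad
h(\varphi,r)=\frac12\int_0^r\bigl(\eta+\re g(\varphi-i\rho)\bigr)\,d\rho .
\label{eq_h}
\end{align}
By \eqref{eq_g2}, the function $\Phi_p$ has non-degenerate saddle points $-i\kappa$
and $\pi-i\gamma$, where
\begin{align}
\kappa=\frac{\sqrt\eta}{2\sigma^2}\,(1+O(\sigma^2)),\qquad
\gamma=\frac{\sigma^4}2\,(1+O(\sigma^2)).
\end{align}
We set $S=h(0,\kappa)$. Then $S=(\eta\kappa/3)(1+O(\sigma^2))$, and therefore
\begin{align}
0.14\,\sigma^{13}\leq S\leq0.6\,\sigma^{13},\qquad \gamma\eta/2\leq1.6\,\sigma S .
\label{eq_s}
\end{align}

The next theorem shows that $u_p$ is governed by the saddle point $-i\kappa$, although
$\pi-i\gamma$ is much closer to the real axis.

\begin{thm}
\label{thm_u}
Suppose that \eqref{eq_mp} holds. Then,
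\begin{gather}
1/C\leq c^{1/2}e^{cS}u_p\leq C,\qquad
u_{p+d}/u_p=e^{\kappa d}+o(1)\quad\text{for each fixed }d,
\label{eq_up}\\
|u_j|\leq e^{-cS-\sigma^4(p-j)/4}\quad(j\leq p),\qquad
|u_j|\leq e^{-c-(j-n)/2}\quad(j\geq n).
\label{eq_tails}
\end{gather}
Also, if $c\eta_j$ stays bounded, then $u_j\geq c^{-1/3}/C$.
\end{thm}

\begin{proof}
Suppose that $0<\varphi<\pi$ and $0\leq\rho\leq\min\{\varphi,\pi-\varphi\}/8$. The
number $\sin((\varphi-i\rho)/2)$ has modulus at least $\sin(\varphi/2)$. Its argument
is at most $\cot(\varphi/2)\tanh(\rho/2)\leq1/8$ in absolute value. The analogous
statement holds for the cosine. Hence each term in \eqref{eq_g} has argument at most
$3/4$ in absolute value, and
\begin{align}
\re g(\pm\varphi-i\rho)\geq g(\varphi)/2 .
\label{eq_sector}
\end{align}
We move the contour in \eqref{eq_u} to $\theta=\varphi-ir(\varphi)$,
$|\varphi|\leq\pi$, where
\begin{align*}
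r(\varphi)=\min\left\{\kappa,\ \max\{\sigma^4/4,\ (\pi-|\varphi|)/8\}\right\},
\end{align*}
and consider three parts of the new contour.

If $|\varphi|\leq8\kappa$, then $r=\kappa$. The function $h(\varphi,\kappa)$ is even,
and its second derivative is positive by \eqref{eq_g2}.

If $8\kappa\leq|\varphi|\leq\pi/2$, then $r=\kappa$, and \eqref{eq_sector} gives
$h\geq\eta\kappa/2\geq1.4\,S$.

If $|\varphi|\geq\pi/2$, we claim that $\re g(\varphi-i\rho)\geq\sigma^8$ for
$0\leq\rho\leq r(\varphi)$. When $\pi-|\varphi|\geq2\sigma^4$, this follows from
\eqref{eq_sector} and $g(\varphi)\geq2\sigma^8$. Otherwise $\rho\leq\sigma^4/4$, and
Taylor's formula with \eqref{eq_g2} gives
$\re g(\varphi-i\rho)\geq g(\varphi)-17\rho^2\geq3\sigma^8-17\sigma^8/16$. Since
$r\geq\sigma^4/4$, we get $h\geq\sigma^{12}/8\geq2S$.

Thus, along the contour, $h$ attains its minimum $S$ only at the saddle point
$-i\kappa$. At this point, $i\Phi_p$ is real and $i\Phi_p''$ is negative. Laplace's
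method gives \eqref{eq_up}, uniformly in $\eta$. The first bound in \eqref{eq_tails}
follows from \eqref{eq_h} on the same contour. For the second, we integrate along
$\operatorname{Im}\theta=1/2$. Since $\sum_d|t_d|\sinh(d/2)/d<3$, this gives
$|u_j|\leq e^{3c-(j-m)/2}$, and $n-m\geq10c-2$.

Finally, suppose that $c\eta_j$ is bounded. On the real line, $e^{i\Phi_j}$ is the
product of the amplitude $e^{-ic\eta_j\theta/2}$, whose derivatives are bounded, and
$\exp(-(ic/2)\int_0^\theta g)$. The only stationary point in a period is $\theta=0$,
where $\int_0^\theta g=g''(0)\theta^3/6+O(\theta^5)$. The method of stationary phase
gives $u_j=(4/(c\,g''(0)))^{1/3}(\operatorname{Ai}(0)+o(1))$, and
$\operatorname{Ai}(0)>0$.
\end{proof}

\begin{cor}
\label{cor_x}
Suppose that \eqref{eq_mp} holds. Then, $A$ has an eigenvalue $\lambda$, interior with
$K=2\sigma^{-10}$, and a corresponding unit eigenvector $X$ such that
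\begin{align}
|\lambda-\mu_m|\leq Ce^{-cS},\qquad
|X_j-u_j|\leq C\,c\,e^{-cS}\quad(1\leq j\leq n).
\label{eq_close}
\end{align}
Moreover, $k-p=c\eta/2+O(1)$, and $X_j\geq c^{-1/3}/C$ for $k\leq j\leq k+5$.
\end{cor}

\begin{proof}
By \eqref{eq_tails}, the vector $v=(u_1,\dots,u_n)^T$ satisfies
$\|v\|=1-O(e^{-2cS})$ and $\|(A-\mu_mI)v\|\leq Ce^{-cS}$. This yields $\lambda$. It is
interior, because $\eta_1\geq\eta$ and $\lambda-A_n<-19<f_--1$. The bound on $X-u$
follows from Section~\ref{sec_residual} and Theorem~\ref{thm_gap}. Finally,
$\eta_k=O(1/c)$, which gives the last two claims.
\end{proof}

In the rest of this subsection, $\lambda$ and $X$ are those of Corollary~\ref{cor_x}.
We use the second saddle point to construct a slowly decaying approximate solution.

\begin{thm}
\label{thm_y}
Suppose that \eqref{eq_mp} holds. Then, there is a real sequence $y$ that satisfies
\eqref{eq_rec} for $1\leq j<k$ up to exponentially small errors, and
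\begin{align}
|y_j|\leq Cc^{1/2}e^{\gamma(j-p)}\ \text{ for all }j,\qquad
y_{p+d}=(-e^{\gamma})^d+o(1)\ \text{ for each fixed }d .
\label{eq_y}
\end{align}
In particular, $|y_j|\lesssim e^{1.6\sigma cS}$ for $j\leq k+2$.
\end{thm}

\begin{proof}
Let $L$ be the segment $\theta=\pi+\varphi-i\gamma$, $|\varphi|\leq\sigma$, and set
\begin{align*}
y_j=\re\left(\int_Le^{i\Phi_j}\,d\theta\Big/\int_Le^{i\Phi_p}\,d\theta\right).
\end{align*}
The function $h(\pi+\varphi,\gamma)$ is even in $\varphi$, so \eqref{eq_g2} gives
\begin{align}
h(\pi+\varphi,\gamma)\geq h(\pi,\gamma)+7\gamma\varphi^2,\qquad|\varphi|\leq\sigma .
\label{eq_convex}
\end{align}
By Laplace's method, the denominator has modulus of order
$c^{-1/2}e^{-c\,h(\pi,\gamma)}$, and \eqref{eq_y} holds. The last claim of the theorem
follows from \eqref{eq_s} and $k-p=c\eta/2+O(1)$.

We integrate \eqref{eq_exact} over $L$, and estimate the endpoint terms by
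\eqref{eq_h} and \eqref{eq_convex}. The error in \eqref{eq_rec} at an index $j<k$ is
then at most
\begin{align*}
Cc^{1/2}e^{c\gamma\eta/2}\left(e^{-7c\gamma\sigma^2}+|\lambda-\mu_m|\right).
\end{align*}
This is exponentially small, due to \eqref{eq_mp}, \eqref{eq_s} and \eqref{eq_close}.
\end{proof}

Neither $u$ nor $y$ vanishes for $j\leq0$. The following theorem shows that imposing
this boundary condition does not change the order of magnitude of the first
coordinate.

\begin{thm}
\label{thm_boundary}
Suppose that $p=1$, that $x$ is a left solution, and that the sequence $w$ satisfies
\eqref{eq_rec} for $1\leq j\leq k/2$ up to exponentially small errors. Suppose also
that $|x_j-w_j|\lesssim1$ for $1\leq j\leq k/2+3$, and that $w_j=z^{j-1}+o(1)$ for each
fixed $j\geq-2$, where $1+1/C\leq|z|\leq C$. Then, $x_1,x_2,x_3$ are bounded, and
$|x_1|\geq1/C$.
\end{thm}

\begin{proof}
Set $l=\lfloor k/2\rfloor$. By \eqref{eq_positive}, $P_l\geq(\sigma^{10}/3)I$. The
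vector $P_l(x_j-w_j)_{j=1}^l$ is bounded in its first three coordinates, is
$\lesssim1$ in its last three, and is exponentially small elsewhere. Hence
\eqref{eq_dms} gives $|x_j-w_j|\leq Cq^j+o(1)$ for each fixed $j$, which proves the
first claim.

If the second claim fails, then, along a sequence $c\to\infty$, we have $x_1\to0$,
while $z$, $E_1$ and every $x_j$ converge. The limit of $x$ has the form
$z^{j-1}+r_j$, $j\geq-2$, where $|r_j|\leq Cq^j$. The sequence $r$ solves
\eqref{eq_rec} with a constant $E>f_+$ in place of $E_j$. Since $r$ decays, it involves
only the three roots of $F=E$ inside the unit circle. So the limit of $x$ satisfies a
linear recurrence of order four with leading coefficient $1$. It vanishes at
$j=-2,-1,0,1$, and hence identically. This is impossible, because $|z|>1$.
\end{proof}

Next, we turn $y$ into an exact eigenvector of a nearby matrix.

\begin{thm}
\label{thm_inject}
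Suppose that \eqref{eq_mp} holds, and that $x$ is the left solution with
$v_k(x)=v_k(y)$, extended by zero for $j>k+2$. Suppose also that
$|\tau|\leq e^{-2\sigma cS}$. Then, there is a diagonal matrix $D=D(\tau)$, supported
on the indices $k,\dots,k+5$ and smooth in $\tau$, such that
\begin{align}
\|D\|\lesssim|\tau|\,e^{1.6\sigma cS},\qquad
\tilde X=\frac{X+\tau x}{\|X+\tau x\|}.
\label{eq_inject}
\end{align}
Moreover, $\|x\|\lesssim e^{1.6\sigma cS}$, and $|x_j-y_j|\lesssim1$ for $1\leq j<k$. If
$p\geq c/C$, then these differences are exponentially small.
\end{thm}

\begin{proof}
The vector $P_{k-1}(x_j-y_j)_{j=1}^{k-1}$ consists of the errors from
Theorem~\ref{thm_y} and of bounded multiples of $y_{-2},y_{-1},y_0$. Thus
\eqref{eq_positive} and \eqref{eq_y} give the bounds on $x-y$ and on $\|x\|$. In
particular, $\tau x$ is exponentially small.

The vector $(\lambda I-A)x$ vanishes outside the indices $k,\dots,k+5$. At these
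indices, $X_j+\tau x_j\geq c^{-1/3}/C$ by Corollary~\ref{cor_x}, and we set
\begin{align*}
D_{jj}=\frac{\tau\,((\lambda I-A)x)_j}{X_j+\tau x_j}.
\end{align*}
Then $(A+D)(X+\tau x)=\lambda(X+\tau x)$, and $\|D\|$ satisfies the stated bound. Since
$\|D\|\leq\Delta/4$, we have $\tilde\lambda=\lambda$, and \eqref{eq_inject} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_seven}, except for part {\rm(b)}]
The eigenvalue $\lambda$ is interior. By Theorem~\ref{thm_gap}, it is simple,
$\Delta\geq1/c$, and $\lambda$ is exponentially close to some $\mu_m$. For this $m$,
there is an index $p$ satisfying \eqref{eq_mp}. Since $\Delta\geq1/c$, the eigenvalue
of Corollary~\ref{cor_x} is $\lambda$ itself. Conversely, that corollary supplies an
eigenvalue near each $\mu_m$ in the range of the theorem, which gives the count of
eigenvalues.

In part (a), we take $p=1$, and apply Theorem~\ref{thm_boundary} to the left solution
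$X/u_1$ and to $w=u/u_1$, with $z=e^\kappa$. The errors of $w$ in \eqref{eq_rec} have
modulus $|\lambda-\mu_m||u_j|/u_1\leq Cc^{1/2}|u_j|$. For $j\leq k/2$, they are
exponentially small by Theorem~\ref{thm_left} and \eqref{eq_close}. The other
hypotheses follow from \eqref{eq_up} and \eqref{eq_close}. We conclude that $X_2/X_1$
and $X_3/X_1$ are bounded, and that
\begin{align}
1/C\leq c^{1/2}e^{cS}|X_1|\leq C .
\label{eq_x1}
\end{align}
Together with \eqref{eq_s}, this gives the stated bounds on $|X_1|$.

We then apply Theorem~\ref{thm_boundary} to the left solution $x$ of
Theorem~\ref{thm_inject} and to $w=y$, with $z=-e^\gamma$. This gives $|x_1|\geq1/C$.
We set $\tau=-2X_1/x_1$ in \eqref{eq_inject}. Then $\tilde X_1=-X_1(1+o(1))$ and
$\|D\|\lesssim|X_1|^{1-1.6\sigma}$. Since $X_1$ is exponentially small, this implies
\eqref{eq_flip}.
\end{proof}

For part (b), we need to know that the solution associated with $\theta=\pi$ remains
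the slowest one all the way to the first index.

\begin{thm}
\label{thm_roots}
Suppose that $E\geq f_++0.9\,\sigma^{10}$. Then, $\gamma_1(E)<\gamma_2(E)$, and the pair
of roots of $F(z)=E$ that corresponds to $\gamma_1(E)$ is the only negative one.
\end{thm}

\begin{proof}
Set $\alpha=\sigma^4/4$ and $z=e^{i\theta}$. By \eqref{eq_g}, the equation $F(z)=E$ reads
\begin{align*}
\xi^3-(1-\alpha)\xi^2-(\alpha+\alpha^2)\xi-(E-f_+)/64=0 .
\end{align*}
The left side is negative at $\xi=1$, so there is a root $1+\beta$ with $\beta>0$. It
corresponds to negative $z$. The other two roots have the sum $-(\alpha+\beta)$ and the
product
\begin{align*}
\Pi=\frac{E-f_+}{64(1+\beta)}=\beta^2+\beta+\alpha\beta-\alpha^2 .
\end{align*}
Their real parts are therefore negative, and they do not correspond to negative $z$.
Since $\cosh(\log|z|)=|\xi|+|1-\xi|$, it suffices to show that each of them satisfies
$|\xi|>\beta$ and $|1-\xi|>1+\beta$.

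Suppose that they are not real. Then
$|1-\xi|^2=(1+\beta)^2+\alpha(1+\beta-\alpha)>(1+\beta)^2$. If $\beta\geq\alpha^2$, then
$|\xi|^2=\Pi>\beta^2$. If $\beta<\alpha^2$, then $|\xi|\geq\alpha/2>\beta$.

Suppose that they are real. Then $4\Pi\leq(\alpha+\beta)^2$, so
$\beta\leq2\alpha^2=\sigma^8/8$. Hence
$|\xi|\geq\Pi/(\alpha+\beta)\geq\sigma^6/100>\beta$, and $|1-\xi|=1+|\xi|$.
\end{proof}

\begin{proof}[Proof of part {\rm(b)} of Theorem~\ref{thm_seven}]
We choose $p$ with $\eta_p=\sigma^{10}+O(1/c)$, so that $p\geq\sigma^{10}c/3$. By
Theorem~\ref{thm_inject}, \eqref{eq_y}, \eqref{eq_up} and \eqref{eq_close},
\begin{align}
v_p(x)=(1,-e^\gamma,e^{2\gamma})^T+o(1),\qquad\|v_p(X)\|\lesssim e^{-cS}.
\label{eq_start}
\end{align}
For $E>f_+$, consider the solutions of \eqref{eq_rec}, with the constant $E$ in place
of $E_j$, that decay as $j\to-\infty$. Let $B(E)$ be the $3$ by $3$ matrix that maps
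$v_{l+1}$ to $v_l$ for these solutions. It is smooth in $E$, and its eigenvalues are
the reciprocals of the roots of $F=E$ outside the unit circle. By
Theorem~\ref{thm_roots}, Theorem~\ref{thm_cone} applies to $B(E)$ on the interval
$[f_++0.9\,\sigma^{10},20]$. By \eqref{eq_start}, $v_p(x)$ is within $o(1)$ of a
dominant eigenvector of $B(E_p)$.

We claim that $\|B_l-B(E_l)\|\to0$ as $l,c\to\infty$ with $l<p$. Indeed, by
\eqref{eq_positive} and \eqref{eq_dms}, a left solution $w$ with $\|v_{l+1}(w)\|=1$
satisfies $|w_j|\leq Cq^{l-j}$ for $j\leq l$. Along any sequence on which $E_l\to E$,
every pointwise limit of the shifted sequences $(w_{l+j})_{j\leq3}$ is thus a decaying
solution with the constant coefficient $E$. This proves the claim.

Fix a small $\varepsilon>0$. By the claim, there is an $l_0$ independent of $c$ such
that, for large $c$ and $l_0\leq l<p$,
\begin{align*}
V(E_l)^{-1}B_l\,V(E_{l+1})=(I+R_l)\,\Lambda(E_{l+1}),\qquad|R_l|_*\leq\varepsilon .
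\end{align*}
For $l<l_0$, the matrices $B_l$ are bounded by \eqref{eq_positive}. Their inverses are
bounded too, since $|\det B_l|=1/p_l\geq1/E_l$. The vector $V(E_p)^{-1}v_p(x)$ lies in
the cone, so Theorem~\ref{thm_cone} gives
\begin{align*}
\frac{\|v_1(X)\|}{\|v_1(x)\|}\leq C_\varepsilon
\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{p}
\frac{\|v_p(X)\|}{\|v_p(x)\|} .
\end{align*}
Since $\varepsilon$ is arbitrary, \eqref{eq_start} shows that
$\tau=2\|v_1(X)\|/\|v_1(x)\|$ is at most $e^{-cS+o(c)}$. For this $\tau$,
\eqref{eq_inject} and \eqref{eq_s} give $\|D\|\leq\exp(-\sigma^{13}c/8)$ and
\begin{align*}
\|v_1(\tilde X)-v_1(X)\|=(2+o(1))\,\|v_1(X)\| .
\end{align*}
Finally, $v_1(X)\neq0$, since otherwise \eqref{eq_rec} would force $X=0$. This proves
\eqref{eq_deep}.
\end{proof}

\section{Applications}
\label{sec_applications}

In this section, we draw two consequences for computation in finite precision.

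\subsection{Precision of the Entries}

Suppose that $A$ and $\lambda$ are those of part (a) of Theorem~\ref{thm_seven}. The
entries of $A$ and $A+D$ agree to relative precision $|X_1|^{1-2\sigma}$. Both matrices
have the eigenvalue $\lambda$, and the ratios $X_1/X_k$ and $\tilde X_1/\tilde X_k$ have
opposite signs. Hence no algorithm can determine this sign from $\lambda$ and the
entries given to that relative precision, that is, to about
$(1-2\sigma)\log_2(1/|X_1|)$ bits. By \eqref{eq_abs}, $\log_2(1/|X_1|)+O(\log c)$ bits
are enough.

For five diagonals, $a=1$ and an interior eigenvalue, Theorem~\ref{thm_five} shows that
$O(\log c)$ bits determine every $X_j$, $j\leq k$, to within any fixed fraction of
$|X_j|+|X_{j+1}|$. The number of bits needed in the worst case thus jumps from
$O(\log c)$ to order $c$ between five and seven diagonals.

\begin{remark}
The lower bound concerns methods whose data are the entries of the matrix. It does not
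apply to a method that uses the exact linearity of the diagonal, for example through
the integral in \eqref{eq_u}.
\end{remark}

\subsection{Random Errors in the Entries}

The loss of accuracy does not require a specially chosen perturbation.

\begin{cor}
\label{cor_random}
Suppose that $A$ and $\lambda$ are those of part {\rm(a)} of Theorem~\ref{thm_seven},
and that $0<\varepsilon\leq|X_1|^{4\sigma}$. Suppose also that the entries of $A$ on
and above the diagonal are multiplied by independent random factors, uniformly
distributed in $[1-\varepsilon,1+\varepsilon]$, and that symmetry is preserved. Then,
with probability at least $1-|X_1|^{\sigma}$,
\begin{align}
\frac{|\tilde X_1-X_1|}{|X_1|}\geq\frac{\varepsilon}{|X_1|^{1-3\sigma}} .
\end{align}
\end{cor}

\begin{proof}
We differentiate \eqref{eq_inject} at $\tau=0$ to obtain
\begin{align*}
\sum_{j=k}^{k+5}\frac{\partial X_1}{\partial A_{jj}}\,D_{jj}'(0)
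=x_1-X_1\langle X,x\rangle=x_1+o(1).
\end{align*}
Here $|x_1|\geq1/C$ and $\|D'(0)\|\lesssim e^{1.6\sigma cS}$. By \eqref{eq_x1}, there
is an index $j$ with $|\partial X_1/\partial A_{jj}|\geq|X_1|^{2\sigma}$.

We condition on all the random factors except that of $A_{jj}$. Since $A_{jj}>2$, the
first coordinate of the linear term in \eqref{eq_second} is uniformly distributed on
an interval of length at least $4\varepsilon|X_1|^{2\sigma}$. Its modulus therefore
exceeds $2\varepsilon|X_1|^{3\sigma}$ with probability at least $1-|X_1|^\sigma$. The
remainder in \eqref{eq_second} is $O(c^2\varepsilon^2)$, which is less than
$\varepsilon|X_1|^{3\sigma}$ for large $c$.
\end{proof}

\end{document}
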